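\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\thresh}{\mathsf{thresh}}
\newcommand{\rnd}{\mathsf{rnd}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\kd}[1]{k_{#1}^{\downarrow}}
\newcommand{\ku}[1]{k_{#1}^{\uparrow}}
\newcommand{\Lcnt}[1]{L^{\mathsf{cnt}}_{#1}}
\newcommand{\Ucnt}[1]{U^{\mathsf{cnt}}_{#1}}
\newcommand{\qTU}{q_{\overline{T}\cup U}}

\begin{document}

\title{Soundness by Optional Stopping in\\ Approximate Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Soundness by Optional Stopping in Approximate Model Counting}
\institute{}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the soundness theorem of Lei, Takisaka, Peng and Xiao, which bounds the error probabilities of the core counter of $\mathsf{ApproxMC6}$ for all valid parameter values. The known proof splits each error according to the number of hash bits used and sums the resulting tail bounds. We observe that the scaled cell count is a martingale in the bits that select the cell, for every hash function. Each error is then contained in a single tail event, and one application of Cantelli's inequality bounds it.

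Under the same mean and variance assumption on the hash family, each sum in the theorem is replaced by one of its terms, and the probability bounds no longer need one of the four soundness conditions. The over-estimation bound requires the formula to have at least $\thresh$ models. This holds whenever the core counter is called, and the original statement also needs it. As a by-product we obtain sound parameters in closed form.
\end{abstract}

\section{Introduction}\label{sect:intro}
\emph{Model counting} asks for the number of satisfying assignments of a propositional formula. Since the problem is $\mathsf{\#P}$-complete~\cite{Valiant79}, one often settles for a \emph{Probably Approximately Correct} (PAC) answer: a number that, with probability at least $1-\delta$, is off by a factor of at most $1+\varepsilon$.

The algorithm $\mathsf{ApproxMC}$~\cite{CMV13,CMV16} finds such an answer by hashing. Its \emph{core counter} imposes random hash constraints until fewer than $\thresh$ models survive, counts the survivors, and scales the count up. The sixth version, $\mathsf{ApproxMC6}$~\cite{YM23}, also rounds small counts up to a value $\rnd$. The final answer is the median of several runs, so correctness comes down to bounding the probabilities that one run is too low or too high.

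\paragraph{A problem of concern: the random level.}
The hash family controls the number of survivors at each \emph{fixed} level, that is, after a fixed number of constraints. The core counter, however, chooses its level by looking at these very numbers. Existing analyses deal with this by listing the levels at which it may stop, discarding or merging the extreme ones, and taking a union bound over the rest. Yang and Meel~\cite{YM23} do so for particular parameters, in five ranges of $\varepsilon$. Lei, Takisaka, Peng and Xiao~\cite[Theorem~4.3]{LTPX25} do so for all values of eight parameters that satisfy four \emph{soundness conditions}. Their theorem is the basis of the counter $\mathsf{FlexMC}$, and theirs is the only proof of it that we know. It consists of a level-by-level decomposition of the errors, three claims that certain pieces are empty, four tail estimates, and two union bounds.

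\paragraph{Contribution.}
We prove this theorem by a different route, based on the following observation.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{\it
The scaled count of a cell is the average of the scaled counts of its subcells. Hence stopping before a fixed level, even adaptively, preserves the mean of the scaled count and cannot increase its variance.}}
\medskip

\noindent
A random level is therefore as easy to handle as a fixed one, with the following consequences.
\begin{itemize}
\item The probability bounds follow from one lemma (Lemma~\ref{lem:stop}), used once for each kind of error. The decomposition, the emptiness claims and the union bounds all disappear. The proof is elementary and imports no result beyond Markov's and Jensen's inequalities.
\item What comes out is stronger (Theorem~\ref{thm:one}). Each bound of~\cite{LTPX25} is a sum, and ours is at most one of its terms. The fourth soundness condition is not used.
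\item The two errors can be balanced by hand, which gives sound parameters in closed form (Corollary~\ref{cor:closed}).
\end{itemize}
The theorem of~\cite{LTPX25} also asserts two inclusions between events. Our bounds do not depend on them, but we verify them in a few lines so that the whole statement is covered (Theorem~\ref{thm:sound}). We use the same hash assumption as~\cite{LTPX25}, and we make explicit two hypotheses that are tacit there: the formula is satisfiable, and for the over-estimation bound it has at least $\thresh$ models. Both hold in every call of the core counter, and neither can be dropped (Remark~\ref{rem:small}).

\section{Preliminaries}\label{sect:prelim}
\paragraph{Notation.}
Fix $\varepsilon>0$ and a satisfiable CNF formula $F$ with $n\ge1$ variables and $N$ models. We abbreviate
\[
\lambda=1+\varepsilon,\qquad \theta=\thresh\ge2,\qquad r=\rnd\ge1,\qquad \mu_i=2^{-i}N\quad(i\in\mathbb Z).
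\]
A \emph{level} is an element of $\{1,\dots,n\}$.

\paragraph{Hash Families.}
A function $h:\{0,1\}^n\to\{0,1\}^n$ is drawn from a hash family, and a string $\alpha\in\{0,1\}^n$ is drawn uniformly and independently of $h$. For a level $i$, let $X_i$ be the number of models $y$ of $F$ such that $h(y)$ and $\alpha$ agree in their first $i$ bits. These models form the \emph{cell} at level $i$, and clearly $X_1\ge\dots\ge X_n$. As in~\cite{LTPX25}, all we assume about the family is that, at every level,
\begin{equation}\label{eq:hash}
\Ex[X_i]=\mu_i,\qquad \sigma^2[X_i]\le\mu_i.
\end{equation}
The moments are over $(h,\alpha)$; it is enough that (\ref{eq:hash}) holds over $h$ for each fixed $\alpha$. Pairwise independent uniform hashing, such as the usual XOR family, has this property.

\paragraph{The $\mathsf{ApproxMC6}$ Algorithm.}
We use the version in~\cite{LTPX25}. The core counter finds the first level $m$ with $X_m<\theta$ and returns
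\[
Z=2^m\max\{X_m,r\}.
\]
If there is no such level, the run is called \emph{singular}; it sets $m=n$ and returns $Z=2^n$. The two error events are
\[
L=\{Z<N/\lambda\},\qquad U=\{Z>\lambda N\}.
\]
A singular run has $N\le Z\le 2^m r$. So, singular runs included,
\begin{align}
L&\ \text{ implies }\ X_m<\theta\ \text{ and }\ \lambda\max\{X_m,r\}<\mu_m,\label{eq:L}\\
U&\ \text{ implies }\ \max\{X_m,r\}>\lambda\mu_m.\label{eq:U}
\end{align}

The full algorithm counts exactly if the formula has fewer than $\theta$ models. Otherwise it returns the median of $t$ independent runs of the core counter, with $t$ odd. The median errs only if most runs err on the same side. Hence, if $\Prb[L]\le p\le1$ and $\Prb[U]\le p'\le1$ whenever $N\ge\theta$, the algorithm is PAC as soon as
\begin{equation}\label{eq:median}
\Prb[\mathrm{Bin}(t,p)>t/2]+\Prb[\mathrm{Bin}(t,p')>t/2]\le\delta.
\end{equation}

\section{Soundness as a Stopping Problem}\label{sect:overview}
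This section outlines the argument. The question to be answered is the following.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
{\bf Key Problem:} Assumption (\ref{eq:hash}) concerns fixed levels. How can it be applied at the random level $m$?}}
\medskip

\noindent
Fix $h$ and reveal $\alpha$ one bit at a time. Each bit selects one of the two parts of the current cell with equal probability, however unevenly $h$ splits it. Thus $2^iX_i$ is a martingale, and $m$ is a stopping time. For each of the two errors we proceed as follows.
\begin{enumerate}
\item Choose one deterministic level $j$. For $L$, choose it so that rounding prevents under-estimation after level $j$. For $U$, choose it so that rounding cannot cause over-estimation up to level $j$.
\item Look at the scaled count at level $\min\{m,j\}$. It has mean $N$, and its variance is at most that of $2^jX_j$.
\item Observe that the error pushes this one variable away from $N$, and apply Cantelli's inequality.
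\end{enumerate}

\section{Technical Details and Soundness}\label{sect:sound}
In this section we state the stopping lemma and the bounds that it yields, and then recover the theorem of Lei et al. Assumption (\ref{eq:hash}) is in force throughout.

\paragraph{The Stopped Deviation.}
For a level $j$, put
\[
D_j=\sqrt{\mu_j}\,\Bigl(\frac{X_\tau}{\mu_\tau}-1\Bigr),\qquad\text{where }\tau=\min\{m,j\}.
\]
The next lemma holds all the probabilistic content of the argument. It is proved in Appendix~\ref{app:stop}.

\begin{lemma}[stopping lemma]\label{lem:stop}
For every level $j$ and every $d\ge0$, both $\Prb[D_j\ge d]$ and $\Prb[D_j\le-d]$ are at most $1/(1+d^2)$.
\end{lemma}

\paragraph{Probability Bounds.}
By (\ref{eq:L}) and (\ref{eq:U}), each error lies in a tail of a suitable $D_j$. This gives the following bounds; see Appendix~\ref{app:one}.

\begin{theorem}[one-term bounds]\label{thm:one}
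Let $u,v>0$.
\begin{enumerate}
\item[(a)] If $u\le\lambda r$, then
\[
\Prb[L]\le\frac1{1+(1-\beta)^2u},\qquad\text{where }\beta=\min\{1/\lambda,\ \theta/u\}.
\]
\item[(b)] If $r\le\lambda v$ and $2v<\theta\le N$, then
\[
\Prb[U]\le\frac1{1+\min\{\varepsilon^2v,\ (\theta-2v)^2/(2v)\}}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Soundness Conditions.}
The remaining definitions come from~\cite{LTPX25} and serve to state the theorem proved there. A \emph{parameter vector} is a tuple
\[
\vec c=(\theta,r,a_L,\kd L,\ku L,a_U,\kd U,\ku U)
\]
with real $a_L,a_U>0$ and integer $k$'s. For $Q\in\{L,U\}$ and $k\in\mathbb Z$ we write $w_Q(k)=a_Q2^{k-1}\theta$.

\begin{definition}[soundness conditions~\cite{LTPX25}]
The vector $\vec c$ is \emph{valid} if it satisfies
\begin{align*}
\varphi_1&:\ \kd L>\ku L\ \text{ and }\ \kd U>\ku U, &
\varphi_2&:\ w_L(\ku L+1)\le\lambda r,\\
\varphi_3&:\ r\le\lambda\,w_U(\ku U), &
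\varphi_4&:\ \theta\le\lambda\,w_U(\kd U).
\end{align*}
\end{definition}

The functions $q(a,k)$ of~\cite{LTPX25} depend on $(a,k)$ only through $w=a2^{k-1}\theta$. In this variable they read
\begin{align*}
q_T(w)&=\frac1{1+(1-\theta/w)^2w}, &
q_L(w)&=\frac1{1+(1-1/\lambda)^2w},\\
\qTU(w)&=\frac1{1+\min\{\varepsilon^2w,\ (\theta-2w)^2/(4w)\}}, &
q_U(w)&=\frac1{1+\varepsilon^2w},
\end{align*}
except that $q_T(w)=1$ for $w\le\theta$, and $\qTU(w)=1$ for $2w\ge\theta$. The bounds to be proved are
\begin{align*}
p_L(\vec c)&=q_T(w_L(\kd L))+\sum_{\ku L<k<\kd L}q_L(w_L(k)),\\
p_U(\vec c)&=\qTU(w_U(\ku U))+\sum_{\ku U<k<\kd U}q_U(w_U(k)).
\end{align*}

For a level $i$, let $T_i=\{X_i<\theta\}$, $\Lcnt i=\{X_i<\mu_i/\lambda\}$ and $\Ucnt i=\{X_i>\lambda\mu_i\}$. For other integers $i$ these events are empty, except that $T_i$ is the sure event for $i>n$. Finally, $m_Q^*$ is the least integer $i$ with $\mu_i<a_Q\theta$.

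\begin{theorem}[soundness; Theorem~4.3 of~\cite{LTPX25}]\label{thm:sound}
Let $\varepsilon>0$, let $\vec c$ be valid, and let $F$ be satisfiable. Then $\Prb[L]\le p_L(\vec c)$, and if $N\ge\theta$ then $\Prb[U]\le p_U(\vec c)$. Moreover, for every $N\ge1$,
\begin{equation}\label{eq:cut}
L\subseteq T_{m_L^*-\kd L}\cup\!\!\bigcup_{\ku L<k<\kd L}\!\!\Lcnt{m_L^*-k},\qquad
U\subseteq\overline{T_{m_U^*-\ku U}}\cup\!\!\bigcup_{\ku U\le k<\kd U}\!\!\Ucnt{m_U^*-k}.
\end{equation}
\end{theorem}

The two bounds follow from Theorem~\ref{thm:one} by substituting $u=w_L(\ku L+1)$ and $v=w_U(\ku U)$. The proof is in Appendix~\ref{app:sound}.

\begin{remark}\label{rem:small}
The statement in~\cite{LTPX25} is worded for every formula. Satisfiability is needed for $m_Q^*$ to exist, and the bound on $\Prb[U]$ is false if the hypothesis $N\ge\theta$ is omitted. For example, with $\varepsilon=1$ the vector $(100,50,1,2,0,\frac12,1,0)$ is valid and has $p_U=1/26$. On a formula with one model, the core counter always returns $100$, so $\Prb[U]=1$. The correctness of $\mathsf{FlexMC}$ is unaffected, since it counts such formulas exactly.
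\end{remark}

\section{Choosing the Parameters}\label{sect:param}
We now turn to the choice of parameters. Nothing in this section is used in the proof of Theorem~\ref{thm:sound}.

\subsection{Problem Reduction}
To optimize $p_L$ and $p_U$, Lei et al.\ first shrink the space of valid vectors~\cite[Theorem~5.2]{LTPX25}. We record their reduction for comparison. The proof in Appendix~\ref{app:reduce} is theirs, with its successive replacements carried out at once.

\begin{proposition}[\cite{LTPX25}]\label{prop:reduce}
For every valid $\vec c$ there are $a\ge1/\lambda$ and $k\in\{1,2\}$ such that the vector
\[
\vec d=(\theta,\ \lambda a\theta/2,\ \lambda^2a/2,\ k,\ 0,\ a,\ 1,\ 0),
\]
with the same $\theta$, is valid and has $p_L(\vec d)\le p_L(\vec c)$ and $p_U(\vec d)\le p_U(\vec c)$.
\end{proposition}

So if an objective depends only on $(p_L,p_U,\theta)$, is non-decreasing in $p_L$ and $p_U$, and attains its minimum, then it does so at such a vector. $\mathsf{FlexMC}$ searches over $(\theta,a)$ numerically.

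\subsection{A Closed Form, and Comparison with Earlier Bounds}
With Theorem~\ref{thm:one} we can balance the two errors without a search. It suffices to take $r=\lambda v$ and $u=\lambda r$, and to equate the two terms of the minimum in~(b). The details are in Appendix~\ref{app:closed}.

\begin{corollary}[closed-form parameters]\label{cor:closed}
Let $\varepsilon>0$, $\theta\ge2$ and $r=\frac{(1+\varepsilon)\theta}{2+\sqrt2\,\varepsilon}$. If $N\ge\theta$, then
\[
\max\{\Prb[L],\Prb[U]\}\le\Bigl(1+\frac{\varepsilon^2\theta}{2+\sqrt2\,\varepsilon}\Bigr)^{-1}.
\]
This bound is strictly less than $p_U(\vec c)$ for every valid $\vec c$ with the same $\theta$.
\end{corollary}

For instance, both errors have probability at most $1/8$ once $\theta\ge7(2+\sqrt2\,\varepsilon)/\varepsilon^2$. With $t=13$ and $p=p'=1/8$, the left side of (\ref{eq:median}) equals $2\cdot225335020/8^{13}<0.001$. Table~\ref{tab:cmp} compares the resulting values of $t\times\thresh$, the proxy for running time used in~\cite{LTPX25}. We have not measured running times, and we do not claim that these values are optimal.

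\begin{table}[t]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c|}
\hline
$\varepsilon$ & $\mathsf{ApproxMC6}$ & $\mathsf{FlexMC}$ & Corollary~\ref{cor:closed}\\ \hline
$0.8$ & $19\times72=1368$ & $13\times52=676$ & $13\times35=455$\\
$0.4$ & $37\times155=5735$ & $13\times163=2119$ & $13\times113=1469$\\ \hline
\end{tabular}
\medskip
\caption{The value of $t\times\thresh$ for $\delta=0.001$. The entries for $\mathsf{ApproxMC6}$ and $\mathsf{FlexMC}$ are taken from~\cite{LTPX25}.}\label{tab:cmp}
\end{table}

\section{Related Works}\label{sect:related}
$\mathsf{ApproxMC}$ is due to Chakraborty, Meel and Vardi~\cite{CMV13}. Their second version~\cite{CMV16} introduced nested cells and analyzed them by a union bound over a few levels. Tan et al.~\cite{TYSMM24} formalized that analysis in Isabelle/HOL, for $\varepsilon\le1$ and without rounding. Rounding, the separate treatment of $L$ and $U$ in (\ref{eq:median}), and the use of Cantelli-type bounds on both tails at a fixed level are found in~\cite{YM23}. The closest work is~\cite{LTPX25}, to which Theorem~\ref{thm:sound} and Proposition~\ref{prop:reduce} belong. The conditions on $r$ in Theorem~\ref{thm:one} are its $\varphi_2$ and $\varphi_3$, and our check of (\ref{eq:cut}) uses its inequalities, read at the single level $m$.

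Our tools are classical. Lemma~\ref{lem:stop} combines optional stopping with Cantelli's inequality, and once the martingale is identified it also follows from Marshall's one-sided form of Kolmogorov's inequality~\cite{Marshall60}. Without rounding, the core counter is essentially Wegman's adaptive sampling for distinct elements. Flajolet~\cite{Flajolet90} showed that this estimator is unbiased and analyzed its variance, and Dasgupta et al.~\cite{DLRT15} treat a wide class of threshold rules; both assume perfectly random hashing. In a similar spirit, Karayel et al.~\cite{KKMTW} simplify the analysis of the CVM streaming algorithm with a probabilistic invariant. What we add is that the random string $\alpha$ alone supplies a martingale, so that stopping applies to $\mathsf{ApproxMC}$ under (\ref{eq:hash}) and nothing more. We are not aware of an earlier analysis of $\mathsf{ApproxMC}$ that uses this fact.

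\section{Conclusion}
We reproved the soundness theorem for $\mathsf{ApproxMC6}$ by treating the level chosen by the core counter as a stopping time. Each error becomes one tail event, which shortens the analysis and tightens its bounds. Lemma~\ref{lem:stop} uses only that the decision to stop at a level does not depend on later bits of $\alpha$, so it also applies to other stopping rules with that property.

\begin{thebibliography}{10}

\bibitem{CMV13}
Chakraborty, S., Meel, K.S., Vardi, M.Y.: A scalable approximate model counter. In: CP (2013). arXiv:1306.5726

\bibitem{CMV16}
Chakraborty, S., Meel, K.S., Vardi, M.Y.: Algorithmic improvements in approximate counting for probabilistic inference: From linear to logarithmic SAT calls. In: IJCAI (2016)

\bibitem{DLRT15}
Dasgupta, A., Lang, K., Rhodes, L., Thaler, J.: A framework for estimating stream expression cardinalities. arXiv:1510.01455 (2015)

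\bibitem{Flajolet90}
Flajolet, P.: On adaptive sampling. Computing \textbf{43}, 391--400 (1990)

\bibitem{KKMTW}
Karayel, E., Khu, D., Meel, K.S., Tan, Y.K., Watt, S.J.: Verification of the CVM algorithm with a new recursive analysis technique. Archive of Formal Proofs

\bibitem{LTPX25}
Lei, J., Takisaka, T., Peng, J., Xiao, M.: Systematic parameter decision in approximate model counting. arXiv:2504.05874 (2025)

\bibitem{Marshall60}
Marshall, A.W.: A one-sided analog of Kolmogorov's inequality. Ann. Math. Statist. \textbf{31}(2), 483--487 (1960)

\bibitem{TYSMM24}
Tan, Y.K., Yang, J., Soos, M., Myreen, M.O., Meel, K.S.: Formally certified approximate model counting. In: CAV. LNCS, vol. 14681, pp. 153--177 (2024)

\bibitem{Valiant79}
Valiant, L.G.: The complexity of enumeration and reliability problems. SIAM J. Comput. \textbf{8}(3), 410--421 (1979)

\bibitem{YM23}
Yang, J., Meel, K.S.: Rounding meets approximate model counting. In: CAV (2023). arXiv:2305.09247

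\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sect:sound}}

\subsection{Proof of Lemma~\ref{lem:stop}}\label{app:stop}
Whether $\tau=i$ is determined by $X_1,\dots,X_i$, hence by $h$ and the first $i$ bits of $\alpha$. So the sample space splits into blocks, on each of which $h$, the value $i\le j$ of $\tau$, and the first $i$ bits of $\alpha$ are fixed, while the other bits of $\alpha$ are uniform. On such a block, each of the $X_i$ models in the cell at level $i$ survives to level $j$ with probability $2^{i-j}$. The block average of $X_j/\mu_j$ is therefore $X_i/\mu_i$.

Thus $D_j$ is the block average of $\sqrt{\mu_j}\,(X_j/\mu_j-1)$, which has mean $0$ and second moment at most $1$ by (\ref{eq:hash}). Averaging preserves the mean and, by Jensen's inequality, does not increase the second moment. Hence $\Ex[D_j]=0$ and $\Ex[D_j^2]\le1$. Markov's inequality now gives Cantelli's bound:
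\[
\Prb[\pm D_j\ge d]\le\frac{\Ex[(1\pm dD_j)^2]}{(1+d^2)^2}\le\frac1{1+d^2}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
(a) On $L$, (\ref{eq:L}) gives $\mu_m>\lambda r\ge u$, and then $X_m/\mu_m<\min\{1/\lambda,\theta/u\}=\beta<1$. Let $j$ be the last level with $\mu_j\ge u$; if there is none, $L$ is empty. On $L$ we have $m\le j$, so $D_j\le-(1-\beta)\sqrt u$. Apply Lemma~\ref{lem:stop}.

\medskip\noindent
(b) Let $j$ be the last level with $\mu_j\ge v$; it exists because $\mu_1=N/2>v$. Suppose that $U$ occurs.
\begin{itemize}
\item If $m\le j$, then $r\le\lambda v\le\lambda\mu_m$. So (\ref{eq:U}) gives $X_m>\lambda\mu_m$, and $D_j\ge\varepsilon\sqrt v$.
\item If $m>j$, then $X_j\ge\theta$. Also $j+1$ is a level, so $\mu_j=2\mu_{j+1}<2v$. Hence $D_j=(X_j-\mu_j)/\sqrt{\mu_j}\ge(\theta-2v)/\sqrt{2v}$.
\end{itemize}
Apply Lemma~\ref{lem:stop} with the smaller of these two lower bounds. \qed

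\subsection{Proof of Theorem~\ref{thm:sound}}\label{app:sound}
Put $u=w_L(\ku L+1)$ and $v=w_U(\ku U)$. Then $\varphi_2$ and $\varphi_3$ say that $u\le\lambda r$ and $r\le\lambda v$.

\paragraph{The bounds.}
The bound in Theorem~\ref{thm:one}(a) equals $\min\{q_T(u),q_L(u)\}$. By $\varphi_1$, one of these two numbers is a term of $p_L(\vec c)$, so $\Prb[L]\le p_L(\vec c)$. If $2v<\theta\le N$, the bound in Theorem~\ref{thm:one}(b) is at most $\qTU(v)$, which is a term of $p_U(\vec c)$. If $2v\ge\theta$, that term is $1$. So $\Prb[U]\le p_U(\vec c)$ whenever $N\ge\theta$.

\paragraph{The inclusions.}
Fix an outcome in $Q\in\{L,U\}$ and write its level as $m=m_Q^*-k$. The definition of $m_Q^*$ gives $w_Q(k)\le\mu_m<w_Q(k+1)$.

Let $Q=L$. By (\ref{eq:L}), $T_m$ and $\Lcnt m$ occur, and $u\le\lambda r<\mu_m<w_L(k+1)$, so $k>\ku L$. If $k<\kd L$, then $\Lcnt m$ is listed in (\ref{eq:cut}). Otherwise $T_m\subseteq T_{m_L^*-\kd L}$.

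Let $Q=U$. We may assume that $T_{m_U^*-\ku U}$ occurs, so that $k\ge\ku U$ and $r\le\lambda v\le\lambda\mu_m$. Then $Z>\lambda N\ge2^mr$, so the run is not singular and $\lambda\mu_m<X_m<\theta$. Thus $\Ucnt m$ occurs and $\lambda w_U(k)<\theta$. By $\varphi_4$ we get $k<\kd U$, so $\Ucnt m$ is listed in (\ref{eq:cut}). \qed

\section{Proofs for Section~\ref{sect:param}}
Both proofs use the following fact. On $0<w<\theta/2$, the function $\varepsilon^2w$ increases, the function $(\theta-2w)^2/(4w)$ decreases, and they agree at $w=\theta/(2\lambda)$. Hence
\begin{equation}\label{eq:min}
\qTU(w)\ \ge\ \qTU\Bigl(\frac{\theta}{2\lambda}\Bigr)=\Bigl(1+\frac{\varepsilon^2\theta}{2+2\varepsilon}\Bigr)^{-1}\qquad\text{for all }w>0.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}
Take $u,v$ as in Appendix~\ref{app:sound}, and let $g=\kd L-\ku L\ge1$. Put
\[
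v'=\max\{v,\theta/(2\lambda)\},\qquad u'=\lambda^2v',\qquad a=2v'/\theta,\qquad k=\min\{g,2\}.
\]
Then $u'$ and $v'$ are the values of $u$ and $v$ for $\vec d$, and its rounding value is $\lambda v'\ge r\ge1$. It satisfies $\varphi_1$, it satisfies $\varphi_2$ and $\varphi_3$ with equality, and $\varphi_4$ reads $a\ge1/\lambda$. So $\vec d$ is valid. By (\ref{eq:min}), $p_U(\vec d)=\qTU(v')\le\qTU(v)\le p_U(\vec c)$.

Next, $u'\ge\lambda r\ge u$, and $q_T$ and $q_L$ are non-increasing. If $g\le2$, this gives $p_L(\vec d)\le p_L(\vec c)$ term by term. If $g\ge3$, note that $2u'\ge\lambda\theta$ implies $q_T(2u')\le q_L(2u')$, whence
\[
p_L(\vec d)=q_T(2u')+q_L(u')\le q_L(2u)+q_L(u)\le p_L(\vec c).\tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:closed}}\label{app:closed}
Note that $r\ge\theta/2\ge1$. Apply Theorem~\ref{thm:one} with $v=\theta/(2+\sqrt2\,\varepsilon)=r/\lambda$ and $u=\lambda r=\lambda^2v$. In~(a), we have $(1-\beta)^2u\ge(1-1/\lambda)^2\lambda^2v=\varepsilon^2v$. In~(b), we have $\theta-2v=\sqrt2\,\varepsilon v>0$, so both terms of the minimum equal $\varepsilon^2v$. Both errors therefore have probability at most $1/(1+\varepsilon^2v)$, as claimed. The comparison with $p_U(\vec c)$ follows from (\ref{eq:min}), since $\sqrt2<2$. \qed

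\end{document}
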